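# The Price of Hiding Participation in Shuffle Private Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcelon, Chaudhuri, Perchet and Pirotta gave a shuffle private linear contextual bandit algorithm with regret bound $\widetilde O(T^{2/3}/\varepsilon^{1/3})$. Their analysis charges each user for every batch, which is unnecessary for hiding her data. We show that this charge is the right one for hiding her *presence*, because removing one user changes all later batches. Under this stronger guarantee, no learner that uses their encoder can beat $T^{2/3}/\varepsilon^{1/3}$. For arbitrary encoders, we determine the minimax regret in fixed dimension, up to logarithms. It is $\min\{T,\ \sqrt T/\varepsilon_0+\sqrt{T/\varepsilon}+\varepsilon^{-3/2}\}$, with one term for each of their three threat models: $\varepsilon_0$-local privacy, privacy against the server, and privacy against the other users.

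## 1 Introduction

A contextual bandit algorithm serves users one at a time. The user in slot $t\in[T]$ has features $(x_{t,a})_{a\in[K]}\subset\mathbb R^d$, plays an action $a_t$ and receives a reward $r_t$. In the shuffle model (Cheu et al., 2019), she sends a randomized report to a shuffler, which collects $l$ reports and passes them to the server in random order.

Garcelon et al. (2022) brought this model to linear contextual bandits with the algorithm SBLB. Its noise is calibrated by composing the privacy losses of all $T/l$ batches. Replacing one user's data changes only one batch, and Chowdhury and Zhou (2022) obtained the smaller regret $\widetilde O(T^{3/5}/\varepsilon^{2/5})$ without this composition. They also questioned the analysis of SBLB's adaptive updates and recovered its trade-off with a fixed schedule. None of our proofs relies on that analysis.

Garcelon et al., however, describe their goal as concealing whether a person took part at all. Replacing her data does not model this. If she stays away, everyone behind her moves up one slot, and every later batch loses one member and gains another. We therefore compare a stream of users $U=(u_1,u_2,\dots)$ with the stream $U_{-i}$ from which $u_i$ is deleted. In both cases the first $T$ users are served.

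Write $X\approx_{\varepsilon,\delta}X'$ if $\mathbb P(X\in A)\le e^\varepsilon\mathbb P(X'\in A)+\delta$ for all events $A$, and likewise with $X$ and $X'$ exchanged.

**Definition 1 (Server privacy).** A protocol is $(\varepsilon,\delta)$-*server private* if, for all $U$ and $i\le T$, the server's views under $U$ and $U_{-i}$ satisfy $\approx_{\varepsilon,\delta}$. The view consists of the server's coins and all outputs of the shuffler.

The second definition is the analogue of joint differential privacy (Shariff and Sheffet, 2018).

**Definition 2 (User privacy).** A protocol is $(\varepsilon,\delta)$-*user private* if the same holds for the list of models received and actions played by the users $u_t$, $t\in[T]\setminus\{i\}$.

Each definition implies its usual replacement version with parameters $(2\varepsilon,(1+e^\varepsilon)\delta)$. Andersson et al. (2026) study neighbors of this kind, called *edit-neighboring streams*, for counting with a trusted curator. There, a suitable mechanism retains essentially the usual error. We ask:

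> *How far can the regret of SBLB be improved if participation must stay hidden?*

### 1.1 Our Contributions

- **SBLB's rate cannot be improved with its encoder.** Its calibration gives server privacy up to logarithmic factors (Thm. 5). Every server private protocol with this encoder has regret $\Omega(\min\{T,T^{2/3}/\varepsilon^{1/3}\})$, whatever its tuning and learning rule (Thm. 9).
- **Other encoders reach $\sqrt{T/\varepsilon}$ and no further.** The lower bound holds even if each fixed batch goes to its own trusted curator (Thm. 10). It also holds for multi-message shuffle protocols with adaptive batch sizes (Thm. 11). An efficient single-message protocol attains it (Thm. 13).
- **Hiding from other users costs $\varepsilon^{-3/2}$.** This term is necessary even with a trusted server (Thm. 12). It is attained by changing models gradually and at a random speed.

| Result | Regret | Protected |
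|---|---|---|
| Garcelon et al. (2022), $\varepsilon\lesssim T^{-1/4}$ | $\widetilde O(T^{2/3}/\varepsilon^{1/3})$ | data |
| Chowdhury and Zhou (2022) | $\widetilde O(T^{3/5}/\varepsilon^{2/5})$ | data |
| Chen and Rakhlin (2025), local model | $\widetilde O(\sqrt T/\varepsilon)$ | data |
| Thm. 9, SBLB's encoder | $\Omega(T^{2/3}/\varepsilon^{1/3})$ | presence, from the server |
| Cor. 8, any encoder | $\widetilde\Theta(\sqrt{T/\varepsilon})$ | presence, from the server |
| Cor. 8, any encoder | $\widetilde\Theta(\sqrt{T/\varepsilon}+\varepsilon^{-3/2})$ | presence, from server and users |

*Table 1: Regret with adversarial contexts, fixed $d$ and at most one shuffler. All rates are capped at $T$.*

For $1/T\ll\varepsilon\ll1$, the rate $\sqrt{T/\varepsilon}$ improves on the first three rows even under their weaker guarantee. Under replacement, this rate was known with $\log T$ concurrent shufflers (Tenenbaum et al., 2023) or with stochastic contexts (Sarmasarkar, 2026). A trusted server achieves $\widetilde O(\sqrt T+1/\varepsilon)$ under replacement (Zhou, 2026).

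## 2 Preliminaries

A user consists of $K\ge2$ feature vectors in the unit ball and $K$ potential rewards in $[0,1]$. Privacy is required for every fixed stream. Regret is measured under the following assumption.

**Assumption 3.** There is $\theta^\star$ with $\|\theta^\star\|\le1$ such that, given the past and the current features, the reward of action $a$ in slot $t$ has mean $\langle x_{t,a},\theta^\star\rangle$. Features may be chosen adaptively.

The regret is $R_T=\sum_{t\le T}\max_a\langle x_{t,a}-x_{t,a_t},\theta^\star\rangle$. We write $C$ for large universal constants. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(dT/\delta)$.

### 2.1 Batched Protocols for Contextual Bandits

Batch $j$ occupies the slots $t_{j-1}+1,\dots,t_j$ and proceeds as follows.

1. From its coins and the earlier outputs, the server chooses and announces the length $l_j=t_j-t_{j-1}$. It also chooses a model $M_t$ for each slot and a channel $W_j$.
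2. Each user selects an action from her model, her features and fresh coins.
3. The server receives an output $Y_j$. Given the users of the batch and everything earlier, its law is $W_j(\cdot\mid u_{t_{j-1}+1},\dots,u_{t_j})$.

The protocol has a *fixed schedule* if the $t_j$ are deterministic. It is *anonymous* if every $W_j$ is invariant under permutations of its users. This covers the multi-batch shuffle protocols of Chowdhury and Zhou (2022), with any number of messages.

The protocol is $\varepsilon_0$-*LDP* if each $Y_j$ is computed from separately randomized reports, and changing a user changes the law of her report by a factor of at most $e^{\varepsilon_0}$.

Following Garcelon et al., we consider adversaries who observe **(a)** the reports, **(b)** the shuffler's outputs, or **(c)** what the server sends to users. Parties follow the protocol. The server does not collude with users, since it could tell them their slot numbers.

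## 3 Fixed-Batch Shuffler with Gradual Hand-Over

Our algorithm, SEH (Shuffled Ellipsoids with Hand-over), keeps SBLB's fixed batches and rare updates. It changes what is reported and how updates reach the users. The normalization of features follows Chen et al. (2025); see also Zhou (2026). The updates are those of the ellipsoid method, as used in contextual pricing by Cohen et al. (2020).

### 3.1 Algorithmic Design

Set
$$\gamma=\min\{\varepsilon_0,\sqrt\varepsilon\},\quad l=\Big\lceil C\ln\tfrac{8T}{\delta}\sqrt{T/\varepsilon}\Big\rceil,\quad \nu=\frac{C\sqrt{T(d+\ln T)}}{\gamma},\quad N=\lceil d\log_2(2T)\rceil .$$
A model is an ellipsoid $\mathcal E=\{c+Bv:\|v\|\le1\}$. Initially $c=0$ and $B=2I$.

**➊ Action selection.** The user plays an action maximizing $\langle x_{t,a},c\rangle+\|B^\top x_{t,a}\|$. Let $x_t$ be its feature vector.

**➋ Local privacy and shuffler.** She sets $z_t=B^\top x_t$, $\kappa_t=\max\{1,\|z_t\|\}$ and $\bar z_t=z_t/\|z_t\|$, with $\bar z_t=0$ if $z_t=0$. She computes
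$$A_t=\frac{\bar z_tz_t^\top}{\kappa_t},\qquad b_t=\bar z_t\,\mathrm{clip}_{[-2,2]}\Big(\frac{r_t-\langle x_t,c\rangle}{\kappa_t}\Big)$$
and reports $(\widetilde A_t,\widetilde b_t)=\mathcal M_\gamma(A_t,b_t)$, where $\mathcal M_\gamma$ is the privatizer of App. A. The shuffler releases complete batches of $l$ reports.

**➌ Model estimation.** Let $\widetilde A$ and $\widetilde b$ be the sums of the reports released since the last update. Let $\sigma$ be the top singular value of $\widetilde A$, with unit vectors $f,g$ such that $f^\top\widetilde A=\sigma g^\top$. If $\sigma\ge24\sqrt d\,\nu$ and fewer than $N$ updates have been made, the server sets
$$c\leftarrow c+\frac{f^\top\widetilde b}{\sigma}Bg,\qquad B\leftarrow B\Big(\tfrac14gg^\top+\sqrt{1+1/d}\,(I-gg^\top)\Big).$$

**➍ Hand-over.** After an update at time $t_0$, the server draws fresh bits $(s_t)$ from Lem. 6 below, with parameters $(\varepsilon/2N,\delta/2N)$ and length $H$. Slot $t_0+t$ gets the old model if $s_t=0$ and the new one if $s_t=1$. The shuffler discards the next $\lceil H/l\rceil$ batches.

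All users of a released batch have the same model. Hence SEH is anonymous and has a fixed schedule.

## 4 Analysis of the Shuffle Model with Hidden Participation

Throughout, $\varepsilon,\varepsilon_0\in(0,1]$ and $\delta\in(0,1)$. Full proofs are in the appendices.

### 4.1 Privacy Analysis

**(a) Between the users and the shuffler.**

**Proposition 4.** The privatizer $\mathcal M_\gamma$ is $\gamma$-LDP, so SEH is $\varepsilon_0$-LDP.

This protects the content of a report. Presence cannot be hidden on this link: an observer of the ordered reports sees batches of length one, and Thm. 10 then gives linear regret.

**(b) Between the shuffler and the server.**

**Theorem 5.** Suppose that batches have length $l$ and that $\gamma\le1$. Suppose also that the users of each released batch have the same model and apply the same $\gamma$-LDP randomizer. Then shuffling gives $(\varepsilon,\delta)$-server privacy whenever
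$$l\ge C\ln(8T/\delta)\max\{1,\gamma\sqrt T/\varepsilon\}.$$

In particular, SEH is $(\varepsilon/2,\delta/2)$-server private. For fixed $d$ and up to logarithms, SBLB uses $\gamma\asymp\varepsilon^{2/3}T^{1/6}$ and $l\asymp\gamma\sqrt T/\varepsilon$. When this $\gamma$ is at most one, SBLB is therefore $(\widetilde O(\varepsilon),\delta)$-server private.

**(c) Between the server and the users.** Here privacy does not follow by post-processing. If the model changes at a batch boundary, the users on either side learn their slot numbers modulo $l$ (App. C). We need a passage from one model to the next whose law barely changes when any one slot is deleted.

**Lemma 6 (Hand-over).** For $\varepsilon',\delta'\in(0,1]$, there are $H=O(\varepsilon'^{-3/2}\ln^2(10T/\delta'))$ and random bits $(s_t)_{t\in\mathbb Z}$, equal to $0$ for $t\le0$ and to $1$ for $t>H$, such that for all $t_0$ and $i\in[T]$,
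$$(s_{t-t_0})_{t\in[T]\setminus\{i\}}\approx_{\varepsilon',\delta'}(s_{t-t_0})_{t\in[T-1]}.$$

**Proposition 7.** SEH is $(\varepsilon,\delta)$-user private.

### 4.2 Regret Analysis

We begin with the minimax rate, which follows from the bounds stated after it.

**Corollary 8.** Fix $d\ge2$. Let $T\ge16$, $\varepsilon\ge1/T$ and $\delta\le\varepsilon/T$. Among fixed-schedule protocols that are $\varepsilon_0$-LDP, $(\varepsilon,\delta)$-server private and $(\varepsilon,\delta)$-user private, the minimax expected regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ \frac{\sqrt T}{\varepsilon_0}+\sqrt{\frac T\varepsilon}+\frac1{\varepsilon^{3/2}}\Big\}\Big).$$
Dropping LDP removes the first term of the sum, and dropping user privacy removes the third. For $d\ge4$, the same holds for anonymous protocols with adaptive schedules.

SBLB's encoder cannot attain this rate. Call a protocol with constant batch length a *moment protocol* if it treats each distinct entry $z$ of $(r_tx_t,\,x_tx_t^\top)$ independently, as follows. Each user rounds $m(1+z)/2$ without bias to an adjacent integer, for a fixed $m\in\mathbb N$. The integers of a batch are summed, and the sum is released through a fixed channel. The models and the action rule are arbitrary.

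SBLB is a moment protocol. Its channel maps a sum $k$ to $\mathrm{Bin}(k,1-p/2)+\mathrm{Bin}(lm-k,p/2)$.

**Theorem 9.** Let $d\ge2$ and $\delta\le\varepsilon\le1/64$. Every $(\varepsilon,\delta)$-server private moment protocol has $\mathbb ER_T\ge\frac1{64}\min\{T,T^{2/3}/\varepsilon^{1/3}\}$ on some fixed stream with noiseless rewards.

The next three bounds allow any encoder.

**Theorem 10.** Let $d\ge2$, $T\ge16$ and $\delta\le\varepsilon\le1/64$. Every $(\varepsilon,\delta)$-server private protocol with a fixed schedule has $\mathbb ER_T\ge\frac1{200}\min\{T,\sqrt{T/\varepsilon}\}$ on some fixed stream with noiseless rewards. If all batches have length one, the bound becomes $T/16$.

**Theorem 11.** Let $d\ge4$, $\varepsilon\ge1/T$ and $\delta\le\varepsilon/T$. Every $(\varepsilon,\delta)$-server private anonymous protocol has $\mathbb ER_T\ge\frac1{200}\sqrt{T/\varepsilon}$ in some environment that adapts only to the announced batch lengths.

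**Theorem 12.** Let $d\ge2$, $\varepsilon\le1/64$ and $\delta\le\varepsilon^2$. Every $(\varepsilon,\delta)$-user private algorithm has $\mathbb ER_T\ge\frac14\min\{T,\lfloor\varepsilon^{-3/2}/192\rfloor\}$ on some stream of identical users. This holds even if the server sees raw data and users see only their actions.

Finally, SEH matches these bounds.

**Theorem 13.** With probability at least $1-1/T$, SEH satisfies
$$R_T\le N\big(50d^{3/2}\nu+2l+H\big)=\widetilde O\Big(\frac{d^3\sqrt T}{\varepsilon_0}+d^3\sqrt{\frac T\varepsilon}+\frac{d^{5/2}}{\varepsilon^{3/2}}\Big).$$
With $H=0$, the last term disappears and the protocol remains LDP and server private.

#### 4.2.1 Proof Sketch

Long batches are costly because a burst of unfamiliar users fits inside one. Tenenbaum et al. (2023) use the same dichotomy between long and short batches for counting. Our task is to show how little short batches can reveal.

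For Thm. 10, place $h\asymp1/\varepsilon$ informative users just after each of about $T/l$ boundaries. Deleting $h$ users at the start moves every group to just before its boundary, and the server cannot notice. The cut-and-paste identity of communication complexity (Bar-Yossef et al., 2004) then shows that it cannot distinguish informative users on *both* sides from informative users on *neither*. The regret is thus of order at least $l+T/(\varepsilon l)$.

For Thm. 11, a fixed stream cannot be aligned with the boundaries. We instead adapt the tracing attacks of Dwork et al. (2015), correlating each output with the first user of its batch. This shows that the whole transcript carries no more Fisher information than a single private batch can (Lem. 14).

Thm. 12 is a quantitative relative of the theorem that contractable sequences are exchangeable (Ryll-Nardzewski, 1957). Privacy forces the numbers of mistakes in adjacent windows of length $1/\varepsilon$ to agree within $O(\varepsilon^{-1/2})$. One more deletion, between the windows, then shows that the mistake probability falls by only $O(\varepsilon^{3/2})$ per slot on average.

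## 5 Conclusion

Composition over all batches gives SBLB a guarantee stronger than the one proved for it. Under that guarantee, its rate cannot be improved with its encoder, and the best encoder achieves $\sqrt{T/\varepsilon}$.

Our bounds do not match in $d$. We also leave open the expected regret of randomized schedules against oblivious contexts. Shufflers that keep state across batches, conceal batch lengths, or close a batch according to its contents lie outside Thms. 9–11, although Thm. 12 applies to them.

# Appendix

## A Local Privatizer $\mathcal M_\gamma$

We use a Gaussian form of the half-space mechanism of Duchi et al. (2018). Regard $(A_t,b_t)$ as a vector $v$, so that $\|v\|\le\sqrt5\le3$. Draw a standard Gaussian vector $G$ and a sign $\varsigma$ with
$$\mathbb E[\varsigma\mid G]=\tfrac{\gamma\|v\|}9\,\mathrm{sign}\langle G,v\rangle .$$
Output $\frac9\gamma\sqrt{\pi/2}\,\varsigma G$.

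Relative to the standard Gaussian, $\varsigma G$ has density $1+\frac{\gamma\|v\|}9\mathrm{sign}\langle\cdot,v\rangle$. Two such densities have ratio at most $(3+\gamma)/(3-\gamma)\le e^\gamma$, which proves Prop. 4. The density also shows that the output has mean $v$. Since $|\langle\varsigma G,y\rangle|=|\langle G,y\rangle|$ for every $y$, the error is $(C/\gamma)$-subgaussian in every unit direction.

## B Proofs

We use four standard facts.

**(F1)** If $X\approx_{\varepsilon,\delta}X'$ with $\varepsilon\le1$, then $\mathrm{TV}(X,X')\le\varepsilon+\delta$, and
$$|\mathbb E\phi(X)-\mathbb E\phi(X')|\le2\varepsilon\,\mathbb E|\phi(X')|+2\delta\|\phi\|_\infty .$$
To see this, integrate the definition over the level sets of $\phi_+$ and $\phi_-$. A chain of $k$ such relations gives $\approx_{k\varepsilon,\,ke^{k\varepsilon}\delta}$.

**(F2)** The affinity $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ satisfies $1-\mathrm{Aff}\le\mathrm{TV}\le\sqrt{1-\mathrm{Aff}^2}$. The quantity $\mathrm{Hel}=\sqrt{1-\mathrm{Aff}}$ is a metric. Its square is jointly convex and subadditive over products.

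**(F3)** Suppose two environments show the same features in $n$ given slots, with opposite best actions and gap $\Delta$. Then one of them has $\mathbb ER_T\ge\frac12n\Delta(1-\mathrm{TV})$, where TV is the distance between the server's views. This holds because each model is a function of the view.

**(F4)** The adaptive composition of $k$ mechanisms satisfying $\approx_{\varepsilon_1,\delta_1}$ has parameters $\varepsilon_1\sqrt{2k\ln(1/\delta_2)}+k\varepsilon_1(e^{\varepsilon_1}-1)$ and $k\delta_1+\delta_2$, for any $\delta_2>0$ (Dwork et al., 2010).

In the lower bounds we take $K=2$; further actions can copy action 2. A *blank* user has zero features and rewards. A user of *type* $s\in\{1,2\}$ has features $(e_1,e_2)$ and reward $\mathbf 1\{a=s\}$, which agrees with $\theta^\star=e_s$.

Each construction uses finitely many kinds of users, so each $W_j$ has a density $w_j$ with respect to its average over inputs. The view then has density
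$$p_U=\prod_jw_j(y_j\mid u_{t_{j-1}+1},\dots,u_{t_j})\tag{1}$$
with respect to a measure that does not depend on $U$. Here $w_j$ and $t_j$ are functions of the coins and of $y_1,\dots,y_{j-1}$.

### B.1 Proof of Thm. 5

We use Thm. 3.1 of Feldman et al. (2021) in the following form. If $\gamma\le1$ and $l\ge C\ln(4/\delta_1)$, then shuffling $l$ reports of a $\gamma$-LDP randomizer is $(\varepsilon_1,\delta_1)$-private under one replacement, with $\varepsilon_1=C\gamma\sqrt{\ln(4/\delta_1)/l}$.

Fix the server's coins. Under $U$ and $U_{-i}$, the multisets of users in any batch differ by at most one replacement. Apply (F4) to at most $T/l$ batches, with $\delta_1=\delta/2T$ and $\delta_2=\delta/2$. The resulting privacy parameter is $O(\chi+\chi^2)$, where $\chi=\gamma\sqrt T\ln(8T/\delta)/l$. The hypothesis makes this at most $\varepsilon$. ∎

### B.2 Proofs of Lem. 6 and Prop. 7

**Construction.** Put
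$$\Gamma=\ln\frac{10T}{\delta'},\quad\alpha=\frac{\varepsilon'}8,\quad w=\Big\lceil\frac{3\Gamma}\alpha\Big\rceil,\quad\eta=\frac1{3\sqrt{w\Gamma}},\quad H=\Big\lceil\frac{4\Gamma}{\alpha\eta}\Big\rceil .$$
Let $\lambda_t=0$ for $t\le0$, and give $\lambda$ independent $\mathrm{Poisson}(\alpha)$ increments at times $t\ge1$. Given $\lambda$, draw independent bits $s_t^*$ with log-odds $\eta\lambda_t-\Gamma$.

Set $s_t=s_t^*$ for $1\le t\le H$, and give $s_t$ its prescribed value elsewhere. On any $T$ indices, $s$ and $s^*$ differ with probability at most
$$Te^{-\Gamma}+\mathbb P(\lambda_H<2\Gamma/\eta)\le Te^{-\Gamma}+e^{-\alpha H/8}\le(T+1)e^{-\Gamma}.\tag{2}$$

**Effect of a deletion.** Delete index $k$ from $s^*$ and move the later bits to the left. All $k\le0$ give the same law, so assume $k\ge0$. Let $P_n$ be the law of the bits when $\lambda_t$ is replaced by $\lambda_t+n\mathbf 1\{t\ge k\}$. The original law is $P_0$. Deletion merges two increments, so the new law is $P'=\mathbb EP_D$ with $D\sim\mathrm{Poisson}(\alpha)$.

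We claim that for every event $A$,
$$P_{n+1}(A)\le9P_n(A)+4e^{-\Gamma}.\tag{3}$$
Obtain $Q$ from $P_{n+1}$ by postponing one extra unit from time $k$ to a uniform time in $\{k+1,\dots,k+w\}$. Given $\lambda$ and that time, this changes the log-odds of at most $w$ independent bits by $\eta$. By (F4), $P_{n+1}(A)\le eQ(A)+e^{-\Gamma}$.

Let $\Sigma$ be the sum of the increments at those $w$ times. Under $P_n$ it is Poisson with mean $\mu=\alpha w\ge3\Gamma$. Adding one to a uniformly chosen increment has likelihood ratio $\Sigma/\mu$. Hence
$$Q(A)\le3P_n(A)+\mathbb E\big[\tfrac\Sigma\mu\mathbf 1\{\Sigma>3\mu\}\big]=3P_n(A)+\mathbb P(\Sigma+1>3\mu)\le3P_n(A)+e^{-\mu/3}.$$
This proves (3).

Iterating (3) gives $P_n(A)\le9^n(P_0(A)+e^{-\Gamma}/2)$. Since $\mathbb E9^D=e^{\varepsilon'}$ and $\mathbb P(D=0)=e^{-\alpha}$,
$$e^{-\alpha}P_0(A)\le P'(A)\le e^{\varepsilon'}P_0(A)+2e^{-\Gamma}.$$
By (2), passing from $s^*$ to $s$ raises the additive error to at most $(2+(1+e)(T+1))e^{-\Gamma}\le\delta'$. This proves Lem. 6.

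**User privacy.** Let $Y$ be the list of released outputs. It does not depend on the hand-over bits, and it determines the ellipsoids and the update times. By Thm. 5, it is $(\varepsilon/2,\delta/2)$-private.

Given $Y$, each of the at most $N$ hand-overs independently assigns a bit to every slot. By Lem. 6, the bits that one hand-over assigns to the other users are $(\varepsilon/2N,\delta/2N)$-private. A user whose bits sum to $k$ receives the ellipsoid in force after $k$ updates. Basic composition and post-processing prove Prop. 7. ∎

### B.3 Proof of Thm. 9

Let $R=\min\{T,T^{2/3}\varepsilon^{-1/3}\}$. On identical users of a uniformly random type, each slot of the first batch has expected regret $1/2$. We may therefore assume $l<R/32$. Put $J=\lfloor T/l\rfloor$ and $h=\min\{l,\lfloor1/(64\varepsilon)\rfloor\}$.

**Privacy constrains the channel.** Let $Q_k$ be the output law for the first entry of $r_tx_t$ when the batch sum is $k$. We show that
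$$\mathrm{Hel}^2(Q_k,Q_{k'})\le\frac2{31J}\qquad\text{if }0\le k,k'\le lm\text{ and }|k-k'|\le hm.\tag{4}$$
A user can be made to contribute any integer in $\{0,\dots,m\}$, whatever she plays: give all her actions the same feature $\pm e_1$ and the same suitable reward.

Let $k_0=\min\{k,k',(l-h)m\}$, so that $k-k_0$ and $k'-k_0$ lie in $[0,hm]$. Build a stream of period $2l$ in which the first $h$ users contribute $k-k_0$ in total, the next $l-h$ contribute $k_0$, and the next $h$ contribute $k'-k_0$.

Every odd batch has sum $k$. After the first $h$ users are deleted, every odd batch has sum $k'$. By (F1), the two views are within total variation $h(\varepsilon+\delta)\le1/32$. Thus $\mathrm{Aff}(Q_k,Q_{k'})^{\lceil J/2\rceil}\ge31/32$, which gives (4). The same argument applies to the second entry.

**A hard instance.** Let $\Delta=\sqrt{h/l}$. Give every user the features $(\Delta e_1,\Delta e_2)$ and noiseless rewards, and compare $\theta^\star=e_1$ with $\theta^\star=e_2$.

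Condition on a common past view. Couple the actions in the next batch so that they agree. Couple the rounding by writing it as $\lfloor m(1+z)/2+\upsilon\rfloor$, with the same uniform $\upsilon\in[0,1)$ in both environments. Only the first two entries of $r_tx_t$ then differ.

For either entry, given the actions, the absolute difference $D$ of the batch sums is a sum of independent variables in $[0,m]$. Its mean is at most $lm\Delta^2/2=hm/2$. Hence $\mathbb ED^2\le(\mathbb ED)^2+m\,\mathbb ED\le\frac34h^2m^2$.

By (4) and the triangle inequality, this entry contributes at most
$$\mathbb E\Big(1+\frac D{hm}\Big)^2\frac2{31J}\le\frac6{31J}$$
to $\mathrm{Hel}^2$. By (F2), each batch therefore has conditional affinity at least $1-12/(31J)$.

The first $J$ outputs and the coins determine all models, and their joint laws have affinity at least $19/31$. So $1-\mathrm{TV}\ge1/6$, and (F3) gives regret at least $\Delta T/12$. Finally, $\Delta\ge\min\{1,(128\varepsilon l)^{-1/2}\}$ and $128\varepsilon l\le4(\varepsilon T)^{2/3}$, so $\Delta T\ge R/2$. ∎

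### B.4 Proof of Thm. 10

Put $h=\lfloor\min\{1/(64\varepsilon),T/16\}\rfloor\ge1$. Suppose first that all batches have length at most an integer $n$, where $h\le n\le T/4$. We show that some stream has
$$\mathbb ER_T\ge\frac{hT}{16n}.\tag{5}$$

For $1\le k\le\lfloor T/4n\rfloor$, choose a batch endpoint $\tau_k\in((4k-3)n,(4k-2)n]$. Call $(\tau_k-h,\tau_k]$ a left window and $(\tau_k,\tau_k+h]$ a right window. No batch meets two windows. Indeed, windows with the same $k$ are separated by a boundary, and the others by at least $n$ slots.

Fix $s\in\{1,2\}$. Define four streams, blank except where stated:

- $V$ has type $s$ in the right windows.
- $V'$ has type $s$ in the left windows.
- $U^s$ has type $s$ in all windows.
- $U^0$ is entirely blank.

Deleting the first $h$ users of $V$ gives $V'$. By (F1) and (F2), $\mathrm{Aff}(p_V,p_{V'})\ge31/32$.

In each batch, the contents of $V$ and $V'$ are those of $U^s$ and $U^0$, in one order or the other. By (1), we have the pointwise identity
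$$p_V\,p_{V'}=p_{U^s}\,p_{U^0}.$$
Hence $\mathrm{Aff}(p_{U^s},p_{U^0})\ge31/32$, and $\mathrm{TV}(p_{U^s},p_{U^0})\le1/4$. It follows that $\mathrm{TV}(p_{U^1},p_{U^2})\le1/2$. The windows contain $2h\lfloor T/4n\rfloor\ge hT/4n$ slots, so (F3) proves (5).

For batches of length one, take $n=h$. In general, take $n=\lfloor\sqrt{hT}\rfloor$. If no batch is longer than $n$, then (5) gives regret at least $\sqrt{hT}/16$. Otherwise, fill one longer batch with identical users of a random type and leave the rest blank. This gives regret at least $\sqrt{hT}/2$. The theorem follows from $h\ge\min\{1/\varepsilon,T\}/128$. ∎

### B.5 Proof of Thm. 11

A *bit user* $\beta\in\{0,1\}$ has features $(e_1,e_2)$ and rewards $(\beta,1-\beta)$. Run the protocol on independent $\mathrm{Bernoulli}(q)$ bit users, and stop if it announces a batch longer than $n$. Let $P_q$ be the law of the stopped view.

**Lemma 14.** For an anonymous $(\varepsilon,\delta)$-server private protocol and $q\in[\frac14,\frac34]$, the Fisher information of $P_q$ satisfies $I(q)\le64(\varepsilon^2n^2+\delta nT)$.

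*Proof.* Given the past view, let $f_j^0$ and $f_j^1$ be the densities of $Y_j$ when one bit of the batch is fixed to $0$ or $1$. By anonymity, it does not matter which bit is fixed. The density of $Y_j$ is $f_j=(1-q)f_j^0+qf_j^1$, and $\partial_qf_j=l_j(f_j^1-f_j^0)$.

Put $\xi_j=((f_j^1-f_j^0)/f_j)(Y_j)$, with $\xi_j=0$ after stopping. These are martingale differences bounded by $4$, and the score is $\sum_jl_j\xi_j$. Thus $I(q)=\mathbb E\sum_jl_j^2\xi_j^2$.

Set $\mathcal V=I(q)/n^2$, and consider the following function of the original stream and the view:
$$Z=\sum_j(l_j/n)^2\,\xi_j\,(\beta_{t_{j-1}+1}-q).$$
Since $l_j\le n$ and $\sum_jl_j\le T$, we have $|Z|\le3T/n$.

Suppose the protocol runs on $(\beta_1,\beta_2,\dots)$. Then $\beta_{t_{j-1}+1}$ belongs to batch $j$. Given the past view, the mean of $\xi_j(\beta_{t_{j-1}+1}-q)$ is
$$q(1-q)\int\xi_j(f_j^1-f_j^0)=q(1-q)\int\xi_j^2f_j .$$
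Therefore $\mathbb EZ\ge\frac3{16}\mathcal V$.

Now run it on $(\beta_2,\beta_3,\dots)$, and call the same statistic $Z'$. The view still has law $P_q$, but batch $j$ holds $\beta_{t_{j-1}+2},\dots,\beta_{t_j+1}$. These bits are fresh given the past view and $\beta_1,\dots,\beta_{t_{j-1}+1}$. The summands of $Z'$ are therefore martingale differences. So $\mathbb EZ'=0$ and $\mathbb EZ'^2\le\frac9{16}\mathcal V$.

Privacy holds for each fixed stream, hence also for the joint law of the stream and the view. By (F1),
$$\tfrac3{16}\mathcal V\le\tfrac32\varepsilon\sqrt{\mathcal V}+6\delta T/n .$$
Using $8\varepsilon\sqrt{\mathcal V}\le32\varepsilon^2+\mathcal V/2$, we get $\mathcal V\le64\varepsilon^2+64\delta T/n$. ∎

Take $n=\lceil\sqrt{T/\varepsilon}\rceil$. Then $\varepsilon n\ge1$ and $\delta nT\le\varepsilon^2n^2$, so $\sqrt{I(q)}\le12\varepsilon n$. With $\rho=1/(48\varepsilon n)$ and $q_\pm=\frac12\pm\rho$,
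$$\mathrm{TV}(P_{q_+},P_{q_-})\le\frac12\int_{q_-}^{q_+}\sqrt{I(q)}\,dq\le\frac14 .$$

Let $\theta^\star=(q,1-q,\theta_3,\theta_4)$, where $q\in\{q_+,q_-\}$ and $(\theta_3,\theta_4)$ is $(\frac12,0)$ or $(0,\frac12)$. Its norm is at most one. The environment supplies bit users until a batch longer than $n$ is announced. It fills that batch with noiseless users whose features are $(e_3,e_4)$, and supplies blank users afterwards.

Let $F$ be the event that no long batch is announced. If $P_{q_+}(F)\le3/4$, averaging over $(\theta_3,\theta_4)$ gives regret at least $\frac14\cdot\frac n4$.

Otherwise, $\int_F\min\{dP_{q_+},dP_{q_-}\}\ge1/2$. On $F$, all $T$ users are bit users, and the two environments have opposite best actions with gap $2\rho$. Their expected regrets thus sum to at least $\rho T$. One of them is at least $T/(96\varepsilon n)\ge\sqrt{T/\varepsilon}/192$. ∎

### B.6 Proof of Thm. 12

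Let all users have type $s$. Put $X_t=\mathbf 1\{a_t\ne s\}$ and $\mu_t=\mathbb EX_t$. The first action does not depend on $s$, so we can choose $s$ with $\mu_1\ge1/2$.

Deleting a user leaves this stream unchanged. User privacy therefore says that
$$(X_t)_{t\in[T]\setminus\{i\}}\approx_{\varepsilon,\delta}(X_t)_{t\in[T-1]}\qquad\text{for all }i\le T.\tag{6}$$
Apply (6) repeatedly, starting with the largest deleted index. The list obtained by deleting any $k$ entries is then $\approx_{k\varepsilon,\,ke^{k\varepsilon}\delta}$ to $(X_t)_{t\le T-k}$.

Let $L$ be the power of two in $(1/(64\varepsilon),1/(32\varepsilon)]$. By (6), $|\mu_{t+1}-\mu_t|\le2\varepsilon$, so $\mu_t\ge3/8$ for $t\le2L$. We may assume $T>2L$.

**Adjacent windows agree.** Let $v(w)$ be the maximum of $\mathbb E(S-S')^2$, where $S,S'$ are the sums of $X$ over two adjacent blocks of length $w$. Clearly $v(1)\le1$.

For $w\le L/2$, take four consecutive block sums $S_1,\dots,S_4$, and put $\psi=\mathbb E(S_1-S_2)^2$. Deleting at most $2w$ entries moves any two of these blocks into the first two places. By (F1), for $a<b$,
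$$|\mathbb E(S_a-S_b)^2-\psi|\le4w\varepsilon\psi+6\delta w^3 .$$
Substitute this into the identity
$$(S_1+S_2-S_3-S_4)^2=\sum_{a\le2<b}(S_a-S_b)^2-(S_1-S_2)^2-(S_3-S_4)^2 .$$
Five terms carry an error, so
$$\frac{v(2w)}{2w}\le(1+10w\varepsilon)\frac{v(w)}w+15\delta w^2 .$$
Iterating over $w=1,2,4,\dots,L/2$ gives $v(L)/L\le e^{10L\varepsilon}(1+5\delta L^2)\le2$.

**The mistake probability falls slowly.** For $L<i\le T-L$, let
$$G=\sum_{t=i}^{i+L-1}X_t-\sum_{t=i-L}^{i-1}X_t .$$
On the list with entry $i$ deleted, the same statistic equals $G+X_{i+L}-X_i$. By (6) and (F1),
$$|\mu_{i+L}-\mu_i|\le2\varepsilon\sqrt{2L}+2\delta L\le3\varepsilon\sqrt L .$$
Any $t>2L$ reaches $(L,2L]$ in at most $t/L$ steps of size $L$. Therefore
$$\mu_t\ge\tfrac38-3\varepsilon t/\sqrt L\ge\tfrac38-24\varepsilon^{3/2}t .$$
This is at least $1/4$ for $t\le\varepsilon^{-3/2}/192$. Since $\mathbb ER_T=\sum_t\mu_t$, the theorem follows. ∎

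### B.7 Proof of Thm. 13

**Concentration.** Consider the three sequences
$$\widetilde A_t-A_t,\qquad\widetilde b_t-b_t,\qquad\zeta_t=\bar z_t(r_t-\langle x_t,\theta^\star\rangle)/\kappa_t .$$
They are martingale differences, conditionally $(C/\gamma)$-subgaussian in each unit direction. Take a union bound over all time intervals and over $1/4$-nets of the unit sphere, which have size at most $9^d$. With probability at least $1-1/T$, every interval sum of each sequence has norm at most $\nu$, using the operator norm for matrices. We work on this event.

**The ellipsoid always contains the ball of radius $1/T$ around $\theta^\star$.** This holds initially. Suppose it holds during an *epoch*, meaning the run of released slots between two updates. Then $|r_t-\langle x_t,c\rangle|\le1+\|z_t\|\le2\kappa_t$, so clipping has no effect.

Let $\theta=c+Bv$ lie in the small ball, so that $\|v\|\le1$. We have
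$$b_t-A_tv=\zeta_t+\bar z_t\langle x_t,\theta^\star-\theta\rangle/\kappa_t .$$
Summing over the epoch gives $\|\widetilde b-\widetilde Av\|\le3\nu+1\le4\nu$. At an update, it follows that $|\langle g,v\rangle-f^\top\widetilde b/\sigma|\le1/(6\sqrt d)$. Hence
$$16\Big(\langle g,v\rangle-\frac{f^\top\widetilde b}\sigma\Big)^2+\frac{\|(I-gg^\top)v\|^2}{1+1/d}\le\frac4{9d}+\frac d{d+1}\le1 .$$
This says that $\theta$ lies in the new ellipsoid.

Each update multiplies the volume by $\frac14(1+1/d)^{(d-1)/2}<\frac12$. The initial radius is $2$, so there are fewer than $d\log_2(2T)\le N$ updates. In particular, the cap on updates is never reached.

**Regret.** By optimism, the regret in slot $t$ is at most $\min\{1,2\|z_t\|\}\le2\operatorname{tr}A_t$. Each $A_t$ is positive semidefinite.

After a batch that does not trigger an update, the sum of the $A_t$ over the current epoch has operator norm at most $25\sqrt d\,\nu$. Its trace is therefore at most $25d^{3/2}\nu$. The triggering batch, or the final incomplete batch, adds at most $l$ to the regret. The discarded batches add at most $H+l$. Summing over at most $N$ epochs proves the bound. ∎

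### B.8 Proof of Cor. 8

The upper bounds follow from Thm. 13 and Sec. 4.1. For $\varepsilon\le1/64$, Thms. 10–12 give the second and third lower bounds. For larger $\varepsilon$, both terms are $O(\sqrt T)$ and follow from the classical two-armed bound (Auer et al., 2002).

The first term comes from the usual two-point argument for LDP (Duchi et al., 2018). Use bit users with $q=\frac12\pm\rho$, where $\rho=\min\{\frac14,\frac1{8\varepsilon_0\sqrt T}\}$. The report densities for the two bits satisfy $|Q_1-Q_0|\le2\varepsilon_0\min\{Q_0,Q_1\}$. Each report therefore contributes at most $16\rho^2\varepsilon_0^2$ to the KL divergence. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and (F3) gives regret at least $\rho T/2$. ∎

## C Regret with Synchronous Updates

Garcelon et al. compare synchronous and asynchronous schedules through upper bounds. Under user privacy, the separation can be proved.

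**Proposition 15.** Let $d\ge2$. Suppose that batches have length $l\ge2$ and that the model changes only at batch boundaries. If the protocol is $(\varepsilon,\delta)$-user private, then $\mathbb ER_T\ge(\frac12-\delta)(T-1)$ on some stream.

*Proof.* Use identical users of a type on which $M_1$ errs with probability at least $1/2$. Deleting the first user gives
$$(M_2,\dots,M_T)\approx_{\varepsilon,\delta}(M_1,\dots,M_{T-1}).$$
The first list never changes between positions $k$ and $k+1$ when $l$ divides $k$. The second list changes only at such positions. It is therefore constant with probability at least $1-\delta$, and each of the first $T-1$ actions is wrong with probability at least $\frac12-\delta$. ∎

This applies to SBLB, whose updates are rare but fall on batch boundaries. It hides participation from the server, but hiding it from other users requires changing models inside batches.
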